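# Minimal Test Sets for Coercivity in Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual strict coercivity condition for a variational inequality compares every distant point with the feasible part $D$ of a ball. We ask on which closed sets, at positive distance from $D$, it is enough to make this comparison. The space is reflexive, and the maps are quasimonotone and upper sign-continuous with nonempty, convex, w\*-compact values. For every closed convex domain, we determine exactly which of these sets guarantee a solution within a prescribed larger ball. If the domain is a cone or is finite-dimensional, a bounded set of this kind guarantees solvability if and only if it meets every unbounded polygonal path that starts in $D$ and always heads straight away from some point of $D$. Necessity is shown by constructing convex functions. On $\mathbb R^d$, $d\ge2$, we obtain a sharp lower bound for the $(d-1)$-dimensional measure of such sets, and we show that it is approached by Cantor sets of which no proper closed subset suffices.

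**Key Words.** Variational inequalities, quasimonotone maps, coercivity conditions, drops, Cantor sets, exceptional families of elements.

## 1 Introduction

Existence theorems for variational inequality problems (VIP) on an unbounded set $K$ commonly require an inequality of Karamardian's type (Ref. 1): for each distant point $x$ there must be a point $y$, in a fixed bounded part $D$ of $K$, with $\langle T(x),x-y\rangle>0$ or $\ge 0$. For pseudomonotone maps, Crouzeix (Ref. 2) and Daniilidis and Hadjisavvas (Ref. 3) characterized nonempty, bounded solution sets by coercivity. Bianchi, Hadjisavvas and Schaible (Ref. 4) treated unbounded solution sets and quasimonotone maps. They call their conditions minimal because, under suitable assumptions, the conditions are necessary as well as sufficient.

A condition that is minimal in this sense may still ask for the inequality at far more points than are needed. It is known that one can work with a shell (Ref. 5), or with the boundary of a ball or of a bounded open set (Refs. 6-7). All these sets separate a bounded region from infinity. We are not aware of an earlier description of all the sets that suffice, which we call test sets. We will see that they need not separate the space at all.

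The description uses the drops $\operatorname{conv}(D\cup\{x\})$ of Daneš (Ref. 8). Sequences with nested drops were studied by Rolewicz (Ref. 9), and essentially the same order underlies timelike Funk geometry (Ref. 10). The paths we use are polygonal analogues of the trajectories of best-response dynamics, for which the gap function of a smooth monotone map is a Lyapunov function (Ref. 11). No such differential argument is available for discontinuous quasimonotone maps.

After the preliminaries of Section 2, we show in Section 3 that coercivity spreads from a closed set to every point that the set cuts off from $D$ along such paths. This needs pseudomonotonicity or a restriction on the trivial solutions. In Section 4 we construct, for every path, a convex function whose subdifferential is coercive except near that path. Hence coercivity spreads no further. This yields the characterization of bounded test sets for cones and for finite-dimensional domains.

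Finally, in Section 5 we find how small a bounded test set in $\mathbb R^d$ can be. As a consequence, for $d\ge 2$ the necessary and sufficient condition (C) of Ref. 4 has to be checked only on a dilate of one Cantor set, which depends neither on $K$ nor on $T$. We also show that the two conditions proved equivalent in Theorem 3.2 of Ref. 4 do not have the same test sets.

## 2 Notation and Preliminary Results

Let $X$ be a real reflexive Banach space and $K\subseteq X$ be nonempty, closed and convex. We write $K_r$ and $K_r^-$ for the intersections of $K$ with the closed and the open ball of radius $r$ about $0$. Given $T:K\rightrightarrows X^*$ and a convex set $P\subseteq K$, the solution set of VIP on $P$ is

$$S(P)=\{x\in P:\ \forall w\in P,\ \exists x^*\in T(x),\ \langle x^*,w-x\rangle\ge0\}.$$

A solution is strong if one $x^*$ serves for all $w$. A point $x\in K$ is a node if some $x^*\in T(x)$ is constant on $K$. The set of nodes is denoted by $Z$.

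The map $T$ is quasimonotone if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is pseudomonotone if the same conclusion follows from $\langle x^*,y-x\rangle\ge0$. It is upper sign-continuous if, for all $x,y\in K$,

$$\Big(\forall t\in(0,1),\ \inf_{v^*\in T(x+t(y-x))}\langle v^*,y-x\rangle\ge0\Big)\ \Rightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0 .$$

We call $T$ *admissible* if it is quasimonotone and upper sign-continuous with nonempty, convex, w\*-compact values. For example, the subdifferential $\partial f$ of a continuous convex function $f:X\to\mathbb R$ is admissible and pseudomonotone on $K$, and its solutions are the minimizers of $f$ on $K$. We will use the following result of Ref. 12; see also Propositions 2.1(iii) and 2.3 of Ref. 4.

**Proposition 2.1** If $T$ is admissible and $P\subseteq K$ is nonempty, convex and weakly compact, then $S(P)\neq\emptyset$ and every element of $S(P)$ is a strong solution.

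Fix $\rho>0$ with $K_\rho^-\ne\emptyset$ and set $D=K_\rho$. A segment from a point of $K_\rho^-$ to a point of $K$ has an initial piece in $D$. Hence a linear functional that is constant on $D$ is constant on $K$.

We say that $T$ is *coercive at* $x\in K$ if

$$\exists y\in D:\ \forall x^*\in T(x),\quad \langle x^*,x-y\rangle>0. \tag{1}$$

Condition (C1) of Ref. 4 requires (1) on all of $K\setminus D$, for some integer $\rho$. Condition (C) is the same with a nonstrict inequality, and (C') is obtained from (C) by allowing any $y\in K$ with $\|y\|<\|x\|$.

Let $N(T)$ be the set of points of $K$ at which (1) fails. Clearly, $Z\subseteq S(K)\subseteq N(T)$. The *drop* of $x\in K$ is the convex, weakly compact set

$$\Delta(x)=\{x+t(y-x):\ y\in D,\ 0\le t\le1\}.$$

If $z\in\Delta(x)$, then $\Delta(z)\subseteq\Delta(x)$. For admissible $T$, Proposition 2.1 gives

$$x\in N(T)\iff x\in S(\Delta(x))\iff \exists x^*\in T(x):\ \forall w\in\Delta(x),\ \langle x^*,w-x\rangle\ge0. \tag{2}$$

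**Definition 2.1** A *drop path to* $x$ is a polygonal path with vertices $x_0,\dots,x_m=x$ in $K$ such that $x_0\in D$ and $x_k\in\Delta(x_{k+1})$ for $k<m$. An *unbounded drop path* is a drop path to a point $x\notin D$, followed by a ray $\{x+t(x-y):t\ge0\}\subseteq K$ with $y\in D$.

On a path of either kind, each point lies in the drop of every later point. Thus we may insert vertices, and initial parts of paths are drop paths.

From now on, $\Sigma$ denotes a closed subset of $K$ with $\operatorname{dist}(\Sigma,D)>0$; it may be empty. Let $U(\Sigma)$ be the set of all $x\in K$ such that some drop path to $x$ misses $\Sigma$. It contains every $x\in K$ with $\operatorname{dist}(x,D)<\operatorname{dist}(\Sigma,D)$.

**Definition 2.2** The set $\Sigma$ is a *test set* if $S(K)\neq\emptyset$ for every admissible map that is coercive at all points of $\Sigma$. A test set is *minimal* if no proper closed subset of it is a test set.

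**Lemma 2.1** If $\Gamma$ is a drop path to $x$ and $x'\in K$, then some drop path to $x'$ stays within distance $\|x-x'\|$ of $\Gamma$. In particular, $U(\Sigma)$ is open in $K$.

**Proof.** Repeating a vertex if necessary, assume $m\ge1$. Write $x_k=(1-t_k)x_{k+1}+t_ky_k$ with $y_k\in D$ and $t_k\in[0,1]$, where $t_0=1$. Set $x_m'=x'$ and $x'_k=(1-t_k)x'_{k+1}+t_ky_k$. Then $x_0'\in D$ and $\|x_k'-x_k\|\le\|x'-x\|$ for all $k$. Openness follows because a compact path missing $\Sigma$ has positive distance from it. $\square$

## 3 Propagation of Coercivity

In this section $T$ is admissible. The first lemma extends to countably many points the segment argument used in the proof of Theorem 4.1 of Ref. 4.

**Lemma 3.1** Let $P\subseteq K$ be convex and weakly compact, and let it contain a translate of $tD$ for some $t>0$. Let $a_k\in K$ and $a_k^*\in T(a_k)$, $k\ge1$, with repetitions allowed, satisfy

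$$\forall w\in P,\quad\langle a_k^*,w-a_k\rangle\ge0 .$$

Suppose that $T$ is pseudomonotone or that no $a_k$ is a node. Then every $z\in P\cap\overline{\operatorname{conv}}\{a_k:k\ge1\}$ belongs to $S(P)$.

**Proof.** If no $a_k$ is a node, then no $a_k^*$ is constant on $P$. Choose $w_k\in P$ with $\langle a_k^*,w_k-a_k\rangle>0$ and set $\bar w=\sum_k2^{-k}w_k\in P$. Then $\langle a_k^*,\bar w-a_k\rangle>0$ for all $k$. If $T$ is pseudomonotone, take any $\bar w\in P$. In both cases, define

$$P'=\{(1-\theta)w+\theta\bar w:\ w\in P,\ 0<\theta\le1\}.$$

For $v\in P'$ and $v^*\in T(v)$, quasimonotonicity (respectively, pseudomonotonicity) gives $\langle v^*,v-a_k\rangle\ge0$ for all $k$. Hence $\langle v^*,v-z\rangle\ge0$.

Since $z\in P$, the segment $(z,v]$ lies in $P'$ for every $v\in P'$. Upper sign-continuity therefore yields $\max_{z^*\in T(z)}\langle z^*,v-z\rangle\ge0$ for $v\in P'$. As $P'$ is dense in $P$ and $T(z)$ is bounded, this holds for all $v\in P$. $\square$

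Next we show that a failure of coercivity can be moved a short step toward $D$.

**Lemma 3.2** Let $x\in N(T)$ and $0<\varepsilon\le1/4$. Suppose that $T$ is pseudomonotone or that $x\notin Z$. Then $x+t(y-x)\in N(T)$ for some $y\in D$ and $t\in[\varepsilon,2\varepsilon]$.

**Proof.** The set

$$P=\{x+t(y-x):\ y\in D,\ \varepsilon\le t\le2\varepsilon\}\subseteq\Delta(x)$$

is convex and weakly compact. By Proposition 2.1, VIP has a strong solution $a=x+t(y-x)$ on $P$. If $a$ is a node, then $a\in N(T)$ and we are done.

Otherwise, in view of (2), Lemma 3.1 applies to the two points $x$ and $a$. Hence $z=x+\varepsilon(y-x)\in[x,a]\cap P$ belongs to $S(P)$. For any $y'\in D$, the point

$$z+\varepsilon(y'-z)=(1-\varepsilon)^2x+(1-\varepsilon)\varepsilon y+\varepsilon y'$$

lies in $P$, because $1-(1-\varepsilon)^2\in[\varepsilon,2\varepsilon]$. Thus $\langle z^*,y'-z\rangle\ge0$ for some $z^*\in T(z)$. This means that $z\in N(T)$. $\square$

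**Theorem 3.1** Let $T$ be admissible and coercive on $\Sigma$. If $T$ is pseudomonotone or $Z\subseteq U(\Sigma)$, then $T$ is coercive at every point of $K\setminus U(\Sigma)$.

**Proof.** Suppose that $F=N(T)\setminus U(\Sigma)$ contains a point $x_1$. Then $\Sigma\neq\emptyset$ and $M=\operatorname{diam}\Delta(x_1)>0$. The set $F$ misses $\Sigma$, and it contains no node unless $T$ is pseudomonotone.

Given $x_k\in F\cap\Delta(x_1)$, set

$$\varepsilon_k=\tfrac14\min\{1,\ \operatorname{dist}(x_k,\Sigma)/M\}>0.$$

Lemma 3.2 provides $x_{k+1}=x_k+t_k(y_k-x_k)\in N(T)$ with $y_k\in D$ and $\varepsilon_k\le t_k\le2\varepsilon_k$. We have

$$\|x_{k+1}-x_k\|\le Mt_k\le\tfrac12\operatorname{dist}(x_k,\Sigma). \tag{3}$$

Hence $[x_{k+1},x_k]$ misses $\Sigma$. A drop path to $x_{k+1}$ missing $\Sigma$ could be prolonged to $x_k$ along this segment, so $x_{k+1}\in F$. This defines a sequence in $F$ with decreasing drops.

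Since $x_{k+1}\notin U(\Sigma)$ and the distance to $D$ is convex,

$$0<\operatorname{dist}(\Sigma,D)\le\operatorname{dist}(x_{k+1},D)\le\operatorname{dist}(x_1,D)\prod_{i\le k}(1-t_i).$$

Thus $\sum t_k<\infty$, and by (3) the sequence converges in norm to some $z$. Also $\varepsilon_k\to0$, so $z\in\Sigma$.

On the other hand, $z\in\Delta(x_k)$ and hence $\Delta(z)\subseteq\Delta(x_k)$ for all $k$. By (2), we may apply Lemma 3.1 with $P=\Delta(z)$ and $a_k=x_k$. It gives $z\in S(\Delta(z))$, that is, $z\in N(T)$. This contradicts coercivity on $\Sigma$. $\square$

The assumption $Z\subseteq U(\Sigma)$ is necessary for the conclusion, since $Z\subseteq N(T)$. It disappears from existence results, because nodes are solutions.

**Corollary 3.1** Let $T$ be admissible and coercive on $\Sigma$, and let $R\ge\rho$. If $U(\Sigma)\subseteq K_R$, then $S(K)\cap K_R\neq\emptyset$.

**Proof.** The nodes of the restriction of $T$ to $K_R$ are nodes of $T$, so we may assume that there are none. Let $x$ be a strong solution on $K_R$. Then $x\in N(T)$. Theorem 3.1, applied to $K_R$ and $\Sigma\cap K_R$, shows that $x\in U(\Sigma)$. By Lemma 2.1, $K_R$ is a neighborhood of $x$ in $K$. Since $K$ is convex, $x\in S(K)$. $\square$

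## 4 Coercivity Conditions on Prescribed Sets

We now show that a single drop path missing $\Sigma$ is a real obstruction, even in convex minimization. Fitting a convex function to nested convex sets by means of rapidly decreasing values is a classical device; see Ref. 13. What we need in addition is control of the points where coercivity fails.

**Proposition 4.1** Let $\Gamma$ be a drop path to $x$ or an unbounded drop path, and let $0<\eta\le1/4$. There is a continuous convex function $f:X\to[0,+\infty)$ with the following properties:

(i) In the first case, the minimizers of $f$ on $K$ are the points of $K$ within distance $\eta$ of $x$. In the second case, $f$ has no minimizer on $K$.

(ii) For every $w\in N(\partial f)$ there is $z\in\Gamma$ with $\|w-z\|\le2\eta(\|z\|+\rho+1)$.

(iii) If $X$ is a Hilbert space, then $f$ has a Lipschitz gradient.

**Proof.** Set $\delta=\eta^2$. Choose successive points $x_0\in D,x_1,x_2,\dots$ of $\Gamma$ with $\|x_{k+1}-x_k\|\le\delta$. Let them be eventually equal to $x$ in the first case, and tend to infinity in the second. With $s_+=\max\{s,0\}$, define

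$$C_k=\operatorname{conv}\{x_i:i\ge k\},\qquad f(w)=\sum_{k\ge0}4^{-k}\big(\operatorname{dist}(w,C_k)-\eta\big)_+^2 .$$

Since $\operatorname{dist}(w,C_k)\le\|w-x_0\|+k\delta$, the series converges uniformly on bounded sets. Thus $f$ is continuous and convex. In a Hilbert space, each square is the squared distance to the closed $\eta$-neighborhood of $C_k$, and has a 2-Lipschitz gradient. The series of gradients also converges uniformly on bounded sets, which gives (iii).

If $\|v-x_j\|\le\eta$, then the terms with $k\le j$ vanish at $v$, and

$$f(v)\le4^{-j}\delta^2\sum_{i\ge1}i^24^{-i}=\tfrac{20}{27}\,4^{-j}\delta^2. \tag{4}$$

Hence $\inf_Kf=0$. Moreover, $f(w)=0$ if and only if $\operatorname{dist}(w,C_k)\le\eta$ for all $k$. In the first case this means $\|w-x\|\le\eta$, and in the second it is impossible. This proves (i), and also (ii) when $f(w)=0$.

Let $w\in N(\partial f)$ and $f(w)>0$. Take the least $j\ge0$ with $4^{-j}\delta^2\le f(w)$. By (4), $\langle p,v-w\rangle<0$ whenever $p\in\partial f(w)$ and $\|v-x_j\|\le\eta$. Therefore

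$$\forall p\in\partial f(w),\quad\langle p,w-x_j\rangle\ge\eta\|p\|>0. \tag{5}$$

As $w\in N(\partial f)$, it follows that $x_j\notin D$. In particular $j\ge1$, so $f(w)<4^{1-j}\delta^2$. The $j$th term of the series now gives $\operatorname{dist}(w,C_j)<\eta+2\delta$.

For $i\ge j$ we have $x_j\in\Delta(x_i)\setminus D$. Hence $x_i$ belongs to the convex set

$$\{x_j+\lambda(x_j-y):\ \lambda\ge0,\ y\in D\},$$

which thus contains $C_j$. Consequently, for some $\lambda\ge0$ and $y\in D$,

$$w=x_j+\lambda(x_j-y)+b,\qquad\|b\|<\eta+2\delta .$$

Since $w\in N(\partial f)$, there is $p\in\partial f(w)$ with $\langle p,y-w\rangle\ge0$. Apply $p$ to the identity

$$b=(1+\lambda)(w-x_j)+\lambda(y-w).$$

Using (5), we get $(1+\lambda)\eta<\eta+2\delta$, that is, $\lambda<2\eta$. Finally,

$$\|w-x_j\|\le2\eta(\|x_j\|+\rho)+\eta+2\eta^2\le2\eta(\|x_j\|+\rho+1).\qquad\square$$

**Remark 4.1** Suppose that $\Gamma$ misses $\Sigma$ and that one of the two sets is bounded. Then $\partial f$ is coercive on $\Sigma$ for all small $\eta$. Indeed, $\Gamma$ meets every closed ball in a compact set, so $\operatorname{dist}(\Gamma,\Sigma)>0$. For bounded $\Gamma$, the claim is immediate from (ii). If $\Sigma\subseteq K_R$ and $w\in\Sigma\cap N(\partial f)$, then (ii) gives first $\|z\|\le2R+\rho+1$ and then $\|w-z\|\le4\eta(R+\rho+1)$. This is impossible for small $\eta$.

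It follows that the results of Section 3 are exact for every $K$ and every $\Sigma$.

**Theorem 4.1** Let $\Sigma\subseteq K$ be closed with $\operatorname{dist}(\Sigma,D)>0$.

(i) As $T$ ranges over the admissible pseudomonotone maps that are coercive on $\Sigma$, the union of the solution sets $S(K)$ and the union of the sets $N(T)$ are both equal to $U(\Sigma)$.

(ii) Let $R\ge\rho$. Every admissible map that is coercive on $\Sigma$ satisfies $S(K)\cap K_R\ne\emptyset$ if and only if $U(\Sigma)\subseteq K_R$.

Both statements remain true if only subdifferentials of continuous convex functions are considered.

**Proof.** In (i), $S(K)\subseteq N(T)\subseteq U(\Sigma)$ by Theorem 3.1. Sufficiency in (ii) is Corollary 3.1. Conversely, let $x\in U(\Sigma)$. Apply Proposition 4.1, with small $\eta$, to a drop path to $x$ that misses $\Sigma$. Then $\partial f$ is coercive on $\Sigma$ and has $x$ as a solution. If $\|x\|>R$ and $\eta<\|x\|-R$, none of its solutions lies in $K_R$. $\square$

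We can now characterize the bounded test sets.

**Theorem 4.2** Suppose that $K$ is a cone or that $X$ is finite-dimensional. Let $\Sigma\subseteq K$ be closed and bounded with $\operatorname{dist}(\Sigma,D)>0$. Then the following are equivalent:

(a) $\Sigma$ is a test set,

(b) every continuous convex function on $X$ whose subdifferential is coercive on $\Sigma$ attains its infimum over $K$,

(c) $\Sigma$ meets every unbounded drop path.

In a Hilbert space, (b) may be restricted to functions with Lipschitz gradient.

**Proof.** Clearly (a) implies (b). By Proposition 4.1 and Remark 4.1, (b) implies (c), also in its restricted form.

Suppose that (a) fails. Take an admissible map $T$, coercive on $\Sigma$, with $S(K)=\emptyset$; in particular, $Z=\emptyset$. Choose $R>\rho$ with $\Sigma\subseteq K_R^-$. We will find an unbounded drop path that misses $\Sigma$.

If $K$ is a cone, then $0\in D$. By Corollary 3.1, $U(\Sigma)$ contains a point $v$ with $\|v\|>R$. It suffices to append the ray $\{(1+t)v:t\ge0\}$ to a drop path to $v$ that misses $\Sigma$.

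Now let $X$ be finite-dimensional. We first show that $N(T)$ is closed. Let $z_k\in N(T)$ converge to $z$, and choose $z_k^*$ as in (2). Fix $t\in(0,1)$ and a point $y$ in the relative interior $\operatorname{ri}D$. Then

$$w:=z+t(y-z)=z_k+t(y_k-z_k),\qquad y_k=y+\tfrac{1-t}{t}(z-z_k).$$

Since $D$ and $K$ have the same affine hull, $y_k\in\operatorname{ri}D$ for large $k$. The affine function $\langle z_k^*,\cdot-z_k\rangle$ is nonnegative and nonconstant on $D$, hence positive on $\operatorname{ri}D$. Thus $\langle z_k^*,w-z_k\rangle>0$, and so $\langle w^*,w-z_k\rangle\ge0$ for all $w^*\in T(w)$. In the limit, $\langle w^*,y-z\rangle\ge0$. Upper sign-continuity gives $\max_{z^*\in T(z)}\langle z^*,y-z\rangle\ge0$ for $y\in\operatorname{ri}D$, and then for $y\in D$ by density. Hence $z\in N(T)$.

As $\Sigma$ is compact, there is $\varepsilon>0$ such that $\Sigma'=\{x\in K:\operatorname{dist}(x,\Sigma)\le\varepsilon\}$ misses $N(T)$ and has positive distance from $D$. By Corollary 3.1, there are drop paths $\Gamma_k$, missing $\Sigma'$, to points $x_k$ with $R<\|x_k\|\to\infty$. Choose $v_k\in\Gamma_k$ of norm $R$ and $b_k\in D$ with $v_k\in[b_k,x_k]$. After passing to a subsequence, $v_k\to v$ and $b_k\to b\in D$.

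For each $t\ge0$, the point $v_k+t(v_k-b_k)$ lies in $[b_k,x_k]$ when $k$ is large. Hence the ray $\{v+t(v-b):t\ge0\}$ lies in $K$. Its points have norm at least $(1+t)R-t\rho\ge R$, so it misses $\Sigma$. Finally, take $k$ with $\|v_k-v\|<\varepsilon$ and apply Lemma 2.1 to the part of $\Gamma_k$ ending at $v_k$. We obtain a drop path to $v$ that misses $\Sigma$. Appending the ray shows that (c) fails. $\square$

**Remark 4.2** Theorem 4.2 does not hold for all closed convex sets. The set $K=\{x\in\ell^2:|x_i|\le i\text{ for all }i\}$ contains no ray, so even $\Sigma=\emptyset$ satisfies (c). However, $f(x)=\sum_i x_i/i$ is unbounded below on $K$.

A test set also serves for the nonstrict inequality, provided that $y$ is taken in the open ball. The argument is that of Lemma 3.1 in Ref. 4.

**Proposition 4.2** Let $\Sigma$ be a test set and $T$ be admissible. If for every $x\in\Sigma$ there is $y\in K_\rho^-$ such that $\langle x^*,x-y\rangle\ge0$ for all $x^*\in T(x)$, then $S(K)\ne\emptyset$.

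**Proof.** We may assume that there is $x\in\Sigma\cap N(T)$. Choose $x^*$ as in (2). The affine function $\langle x^*,\cdot-x\rangle$ is nonnegative on $D$ and vanishes at $y$. Thus $y$ is a local, hence global, minimizer of this function on $K$, and $x\in S(K)$. $\square$

## 5 Minimal Test Sets and Exceptional Families of Elements

Let $\mathbb R^d$, $d\ge2$, carry the Euclidean norm. Denote by $\mathcal H$ the $(d-1)$-dimensional Hausdorff measure and by $\Omega$ the unit sphere, and set $\omega=\mathcal H(\Omega)$. A Cantor set is a nonempty, compact, totally disconnected set without isolated points.

**Theorem 5.1** Let $X=K=\mathbb R^d$, $d\ge2$.

(i) Every bounded test set $\Sigma$ contains a minimal test set and satisfies $\mathcal H(\Sigma)\ge\rho^{d-1}\omega$.

(ii) For every $\varepsilon>0$, there is a Cantor set $\Sigma$ that is a minimal test set and satisfies $\mathcal H(\Sigma)<\rho^{d-1}\omega+\varepsilon$.

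**Proof.** We use criterion (c) of Theorem 4.2 throughout.

(i) A chain of test sets contained in $\Sigma$ meets a given unbounded drop path in a chain of nonempty compact sets. Hence the intersection of the chain is a test set, and Zorn's lemma applies. Further, $\Sigma$ meets every ray $\{tv:t\ge\rho\}$, $v\in\Omega$. Thus the metric projection onto $D$, which is nonexpansive, maps $\Sigma$ onto $\rho\Omega$. This gives the bound.

(ii) Choose $\rho<r_0<r_1$ and $\omega'>\omega$ with $M:=r_1^{d-1}\omega'<\rho^{d-1}\omega+\varepsilon$. If $\|x\|\ge r_0$ and $z=x+t(y-x)$ with $y\in D$ and $t\in[0,1]$, then

$$\|x-z\|\le t(\|x\|+\rho),\qquad\|x\|-\|z\|\ge t(\|x\|-\rho).$$

So $\|x-z\|\le c(\|x\|-\|z\|)$, where $c=(r_0+\rho)/(r_0-\rho)$. Consequently, an unbounded drop path has exactly one point $ru(r)$ of each norm $r\in[r_0,r_1]$, and $u:[r_0,r_1]\to\Omega$ is Lipschitz with constant $L=2c/r_0$.

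By a box we mean a set $IA=\{rv:r\in I,\ v\in A\}$, where $I\subseteq[r_0,r_1]$ is a nondegenerate closed interval and $A\subseteq\Omega$ is closed. We say that $u$ crosses this box if $u(I)\subseteq A$. We construct finite families $\mathcal B_k$ of disjoint boxes such that

$$\text{every $L$-Lipschitz $u$ crosses a box of }\mathcal B_k,\qquad\sum_{IA\in\mathcal B_k}\mathcal H(A)<\omega'. \tag{6}$$

Let $\mathcal B_1$ consist of the box $[r_0,r_1]\Omega$. Given $\mathcal B_k$, let $F_k$ be the union of the inner faces $(\min I)A$ of its boxes. This set is compact and $\mathcal H(F_k)<M$. Cover it by open sets of diameter less than $1/k$ for which the sum in the definition of $\mathcal H$ is less than $M$. Let $G_k$ be their union.

Consider a box $IA\in\mathcal B_k$ and set $a=\min I$. A fine cubical grid cuts $A$ into nonempty compact sets $E_1,\dots,E_m$ of diameter less than $1/k$, whose overlaps are $\mathcal H$-null. For small $\beta>0$, choose disjoint nondegenerate closed intervals $I_1,\dots,I_m$ in $[a,a+\beta]\subseteq I$, and set

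$$A_i=\{v\in A:\operatorname{dist}(v,E_i)\le L\beta\}.$$

We obtain $\mathcal B_{k+1}$ by replacing each $IA$ with the boxes $I_iA_i$. If an $L$-Lipschitz $u$ crosses $IA$, then $u(a)\in E_i$ for some $i$, and $u$ crosses $I_iA_i$. As $\beta\downarrow0$, we have $\sum_i\mathcal H(A_i)\to\mathcal H(A)$. Hence, for small $\beta$, (6) is preserved, and the new boxes lie in $G_k$ and have diameter less than $2r_1/k$.

Let $\Sigma_0=\bigcap_k\bigcup\mathcal B_k$. This set is compact and totally disconnected. It lies in every $G_k$, so $\mathcal H(\Sigma_0)\le M$. By (6) and compactness, it meets every unbounded drop path. By (i), it contains a minimal test set $\Sigma$, which is nonempty.

Suppose that $p$ is an isolated point of $\Sigma$. By minimality, some unbounded drop path meets $\Sigma$ only at $p$. Apply to this path a small rotation about the origin that moves $p$. The new path still misses the compact set $\Sigma\setminus\{p\}$, and its only point of norm $\|p\|$ is different from $p$. So it misses $\Sigma$, a contradiction. $\square$

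Thus, after any nonempty relatively open piece of this Cantor set is removed, coercivity on the rest no longer guarantees a minimum, even for convex functions with Lipschitz gradient.

One Cantor set can be used for all domains at once. This gives the following strengthening of Theorem 3.2 of Ref. 4, as far as condition (C) in finite dimensions is concerned.

**Corollary 5.1** For each $d\ge2$ there is a Cantor set $\Sigma\subset\mathbb R^d$ with the following property. Let $K\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $T$ be admissible on $K$. Consider the condition

$$\exists n\in\mathbb N:\ K_n\neq\emptyset\ \text{ and }\ \forall x\in K\cap n\Sigma,\ \exists y\in K_n,\ \forall x^*\in T(x),\ \langle x^*,x-y\rangle\ge0 .$$

This condition is sufficient for $S(K)\ne\emptyset$. If $T$ is pseudomonotone, it is also necessary.

**Proof.** Take $\Sigma$ from Theorem 5.1 with $\rho=2$. Then $n\Sigma$ meets all unbounded drop paths of $\mathbb R^d$ for $\rho=2n$. These include the unbounded drop paths of $K$ for $D=K_{2n}$. By Theorem 4.2, $K\cap n\Sigma$ is a test set for $K$ with $\rho=2n$. Since $K_n\subseteq K_{2n}^-$, Proposition 4.2 gives a solution. Conversely, if $T$ is pseudomonotone and $x_0\in S(K)$, take $n>\|x_0\|$ and $y=x_0$. $\square$

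We finish with three examples, in which $K=X$ and $\rho=1$. The first shows that continuity cannot replace quasimonotonicity.

**Example 5.1** Let $\Sigma\subset\mathbb R^d\setminus D$ be any Cantor set, $d\ge2$. Split it into disjoint compact pieces $\Sigma_1,\dots,\Sigma_m$, so small that $\langle v_i,x\rangle>0$ on $\Sigma_i$ for some $v_i\in\Omega$. Take a continuous curve $\gamma:\mathbb R\to\Omega$ with $\gamma(i)=v_i$. By Tietze's theorem, there is a continuous $h:\mathbb R^d\to\mathbb R$ equal to $i$ on $\Sigma_i$. The continuous map $T=\gamma\circ h$ is coercive on $\Sigma$, with $y=0$. It has no zero, so $S(K)=\emptyset$.

The second shows that straight rays do not suffice in criterion (c).

**Example 5.2** In $\mathbb R^2$, let $\Gamma$ run from $(1,0)$ to $(2,0)$ and continue in the direction $(2,-1)=(2,0)-(0,1)$. This is an unbounded drop path, so

$$\Sigma=\{x:\ 3/2\le\|x\|\le4,\ \operatorname{dist}(x,\Gamma)\ge\varepsilon\}$$

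is not a test set. Yet for small $\varepsilon>0$ it meets every ray starting in $D$. Otherwise, letting $\varepsilon\to0$, we would find a ray that crosses the annulus inside the bent path $\Gamma$.

The last example concerns (C'). Imposed at all distant points, (C) and (C') are equivalent for admissible pseudomonotone maps (Ref. 4, Theorem 3.2). They cannot be interchanged on a test set, because an exceptional family of elements may pass through gaps that no drop path can use.

**Example 5.3** On $\mathbb R^2$, the monotone affine map $T(a,b)=(-1,b-12)$ has no zero. For $x\neq0$, there is $y$ with $\|y\|<\|x\|$ and $\langle T(x),x-y\rangle>0$, unless $T(x)=-\mu x$ for some $\mu>0$. The excluded points form the exceptional family

$$\big(a,\ 12a/(1+a)\big),\qquad a>0,$$

along which the norm increases strictly. It contains $p=(1,6)$ and $q=(5,10)$.

The line through $p$ and $q$ has distance $5/\sqrt2>1$ from the origin, so $p\notin\Delta(q)$. The relation $z\in\Delta(x)$ is closed. Hence there are open discs $V\ni p$ and $W\ni q$ such that no point of $V$ lies in the drop of a point of $W$. Set

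$$\Sigma=(\|p\|\Omega\setminus V)\cup(\|q\|\Omega\setminus W).$$

No unbounded drop path passes through both gaps, so $\Sigma$ is a test set. Nevertheless, $T$ satisfies the inequality of (C') strictly at every point of $\Sigma$, and $S(K)=\emptyset$.
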